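\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\vX}{\mathbf X}
\newcommand{\vJ}{\mathbf J}
\newcommand{\vz}{\mathbf z}
\newcommand{\vb}{\mathbf b}
\newcommand{\ve}{\mathbf e}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\T}{\mathcal T}
\newcommand{\EU}{\mathsf E}
\newcommand{\se}{\mathrm{se}}
\newcommand{\Var}{\operatorname{Var}}

\title{The Exact Signal Threshold for Consistent Variable Selection\\ in High-Dimensional GARCH-X Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the selection of exogenous covariates in a GARCH$(p,q)$-X model when the number $d$ of candidates may grow exponentially in a power of the sample size $n$. We construct p-values, computable in polynomial time, with which the Benjamini--Yekutieli rule asymptotically controls the false discovery rate. Multiple testing then recovers the $d_0$ relevant covariates once each coefficient exceeds $(1+\epsilon)(\sqrt{2\log d}+\sqrt{2\log d_0})$ efficient standard errors, up to a term of order $\sqrt{\log\log n}$. The shock distribution is unknown and needs only a fractional moment, the covariates may be serially and cross-sectionally dependent, and $d_0$ may be almost $\sqrt n$. For independent or equicorrelated covariates we prove a matching lower bound: below this threshold the worst-case probability of recovery tends to zero for every procedure.
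\end{abstract}

\section{Introduction}

The ARCH model of \citet{Engle} and the GARCH model of \citet{Bollerslev} explain the conditional variance of a return through its own past. In applications one also has macroeconomic, financial and commodity series that may help to predict volatility, and the GARCH-X model adds them to the variance equation. Such series are plentiful, so the analyst has to decide which ones to keep.

For a given list of covariates, the Gaussian quasi-maximum likelihood estimator (QMLE) was analyzed by \citet{HK} and \citet{FT}. Selection in volatility models has been approached through information criteria \citep{DK} and penalized estimation \citep{FLS,NR,AC}. The work closest to ours is \citet{ZS}. Following an idea of \citet{BWA} for regression, they apply the false discovery rate (FDR) rule of \citet{BY} to Wald tests, and their main theorem states that the selected set is correct with probability tending to one. \citet{ZW} treat a nonparametric ARCH version. To our knowledge, the available selection guarantees for GARCH-X models keep the number $d$ of candidates fixed, and none identifies the weakest signal that can be recovered. Moreover, the Wald statistics require fourth moments and are not defined when $d>n$.

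Much more is known for the Gaussian sequence model, where $d_0$ signals among $d$ coordinates can be recovered above, and not below, $\sqrt{2\log d}+\sqrt{2\log d_0}$ standard deviations \citep{BNST,GS}. The goal of this paper is a result of the same precision for GARCH-X models. Here the likelihood is not concave, the regressors depend on earlier shocks and on unknown parameters, the data may be heavy tailed, and the inverse information matrix has no reason to be sparse.

Theorem~\ref{thm.main} shows that test based selection is consistent at that threshold. It allows $\log d$ to grow like a small power of $n$ and $d_0$ to be as large as $n^{1/2-c}$ for any $c>0$. Shocks and returns need only a fractional moment. The standard error in the threshold is that of maximum likelihood with a known shock density, although the procedure does not know the density. Theorem~\ref{thm.sharp} shows that no procedure can improve the constant. Both theorems assume i.i.d.\ shocks. For fixed $d$, where this is not needed, Proposition~\ref{prop.fixed} determines the levels at which the original Wald rule is consistent.

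Several tools are borrowed. The bias correction of a penalized estimator follows \citet{ZZ}, and the use of predictable weights follows \citet{DJM}, who compute them from an $\ell_1$-constrained program. Our weights come from the hyperbolic cosine potential of vector balancing \citep{Spencer}. Downweighting extreme histories goes back to \citet{Ling}. The score is estimated with the criterion of \citet{Cox}, which rests on a variational form of Fisher information \citep{Huber}. Adaptation to the shock density in fixed-dimensional GARCH models is studied by \citet{DrK}.

Section~\ref{sec.method} presents the method and proves its consistency. Section~\ref{sec.sharp} proves that the threshold is optimal, and Section~\ref{sec.conc} concludes. The Appendix gives primitive sufficient conditions for our identification assumption.

\section{Test Based Variable Selection for High-Dimensional GARCH-X Models}\label{sec.method}

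We observe $(\varepsilon_t,\vX_t)$, $1\le t\le n$, from the model
\begin{equation}\label{model}
\varepsilon_t=\sigma_tw_t,\qquad
\sigma_t^2=\omega+\sum_{i=1}^p\alpha_i\varepsilon_{t-i}^2+\sum_{j=1}^q\beta_j\sigma_{t-j}^2+\gamma^T\vX_{t-1},
\end{equation}
where $\omega>0$ and all other coefficients and all covariates are nonnegative. Put $\theta=(\omega,\alpha,\beta,\gamma)\in\mathbb R^D$ with $D=1+p+q+d$. Let $I_d=\{1,\dots,d\}$, $I_0=\{k\in I_d:\gamma_k>0\}$ and $d_0=|I_0|$. A vector $u\in\mathbb R^D$ has blocks $u_\omega,u_\alpha,u_\beta,u_\gamma$. A subscript $k\in I_d$ refers to the coordinate of $\gamma_k$, and $\ve_k$ is the corresponding unit vector.

Let $\pi_k$ be a p-value for $H_0^k:\gamma_k=0$ against $\gamma_k>0$, and let $\mathfrak h_d=\sum_{i=1}^di^{-1}$. The Benjamini--Yekutieli (BY) rule at level $\alpha_n\in(0,1)$ selects the covariates with the $i$ smallest p-values, where $i$ is the largest index such that $\pi_{(i)}\le i\alpha_n/(d\mathfrak h_d)$. It selects none if there is no such index. The Bonferroni rule selects those with $\pi_k\le\alpha_n/d$. The selected set $\hat I$ is consistent if $P(\hat I=I_0)\to1$.

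We first settle the case of a fixed model. Under their assumptions, \citet{FT} show that the QMLE $\hat\theta^{Q}$ and its sandwich covariance estimator satisfy
\begin{equation}\label{FTlimit}
\sqrt n(\hat\theta^{Q}-\theta)\xrightarrow{d}Z^{\mathcal C},\qquad\hat\Sigma_n\xrightarrow{P}\Sigma .
\end{equation}
Here $\Sigma$ is positive definite, and $Z^{\mathcal C}$ is a projection of $Z\sim N(0,\Sigma)$ on a product $\mathcal C$ of copies of $\mathbb R$ and $[0,\infty)$. The Wald p-values are $1-\Phi(t_n(k))$, with $t_n(k)=\sqrt n\,\hat\theta^Q_k/\hat\Sigma_{n,kk}^{1/2}$.

\begin{proposition}\label{prop.fixed}
Consider a fixed model with $d_0\ge1$ that satisfies \eqref{FTlimit}, and let $c_*=\min_{k\in I_0}\gamma_k^2/(2\Sigma_{kk})$. Apply either rule to the Wald p-values.
\begin{enumerate}
\item[a)] If $\alpha_n\to0$ and $\limsup n^{-1}\log(1/\alpha_n)<c_*$, then $\hat I$ is consistent.
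\item[b)] If $\liminf n^{-1}\log(1/\alpha_n)>c_*$, then $P(\hat I=I_0)\to0$.
\item[c)] If $d_0<d$ and $\alpha_n\not\to0$, then $\hat I$ is not consistent.
\end{enumerate}
\end{proposition}

\begin{proof}
Both rules select $k$ when $\pi_k\le\alpha_n/(d\mathfrak h_d)$ and omit it when $\pi_k>\alpha_n$. For $k\in I_0$ we have $-n^{-1}\log\pi_k\to\gamma_k^2/(2\Sigma_{kk})$ in probability, while $t_n(k)=O_P(1)$ for $k\notin I_0$. This gives a) and b). For $k\notin I_0$ and every $x$, $P(Z_k^{\mathcal C}>x)\ge P(Z\in\mathcal C,Z_k>x)>0$. Hence $\liminf P(\pi_k\le\xi)>0$ for every $\xi>0$, which gives c).
\end{proof}

The theorem of \citet{ZS} assumes $\Sigma_{kk}\to0$ and $\alpha_n=o(e^{-cn})$. The first condition cannot hold in a fixed model and, by a), is not needed. By b), the level must in fact be prevented from decreasing too fast.

From now on $d$, $\gamma$ and the law of the covariates may depend on $n$, while $p,q,\omega,\alpha,\beta$ and the law of $w_t$ are fixed. Constants $c,C>0$ do not depend on $n$. Let $\F_t=\sigma(w_i,\vX_i:i\le t)$ and $\|Y\|_{(a)}=(E|Y|^a)^{1/a}$. The method uses a trimming level $K=K_n\to\infty$ and a constant $\kappa\in(0,1/10)$. We impose the following conditions.

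\begin{description}
\item[(B1)] The $w_t$ are i.i.d., $w_t$ is independent of $\F_{t-1}$, $P(w_t=0)=0$, and $E|w_t|^s<\infty$ for some $s>0$.
\item[(B2)] The top Lyapunov exponent of the GARCH recursion is negative, and $\varepsilon_t$ is the stationary solution of \eqref{model}. Also $\|\gamma\|_1\le C$, and $\sum_j\beta_j\le\bar\beta$ for a known $\bar\beta<1$.
\item[(B3)] The process $(w_t,\vX_t)$ is strictly stationary and absolutely regular, with mixing coefficients $\mathfrak m(j)\le Cd^Ce^{-cj}$, and $E\|\vX_t\|_\infty^s=o(K^s)$.
\item[(B4)] The covariates have moments of order $2+\nu$ for a fixed $\nu\in(0,1]$. With
\begin{gather*}
R_t=(1,\varepsilon_{t-1}^2,\dots,\varepsilon_{t-p}^2,\sigma_{t-1}^2,\dots,\sigma_{t-q}^2,\vX_{t-1}^T)^T,\\
\|u\|_*=\|(u_\alpha,u_\beta,u_\gamma)\|_2+\|u_\omega+u_\gamma^T\vX_t\|_{(2+\nu)},
\end{gather*}
we have $P(|u^TR_t|\ge c\|u\|_*)\ge c$ for all $u\in\mathbb R^D$.
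\item[(B5)] $d_0\le n^{1/2-4\kappa}$ and $K\log(nd)\le n^\delta$, where $\delta>0$ is a small constant that depends only on $\kappa$ and $\nu$.
\end{description}

Condition (B4) is a uniform version of identifiability. In a fixed model its inequality says that the entries of $R_t$ are linearly independent. The Appendix verifies it for growing $d$, including covariates with a common factor. The covariates may depend on current and past shocks. If they have uniformly exponential tails, (B3) and (B5) allow $d=\exp(n^c)$ for a small $c>0$.

To define the statistics, we regard the volatility as a function of the history. Fix $\rho\in(0,1)$ with $\rho^q>\bar\beta$. A history is a sequence $U=(y_j,x_j)_{j\ge1}$ in $[0,\infty)\times[0,\infty)^d$ with finite norm $\|U\|=\sum_j\rho^j(|y_j|+\|x_j\|_\infty)$. Let $U_t=(\varepsilon_{t-j}^2,\vX_{t-j})_{j\ge1}$, and let $\tilde U_t$ be $U_t$ with the entries dated before time $1$ set to zero. Let $\Theta_n$ be the set of nonnegative $\vartheta=(\omega',\alpha',\beta',\gamma')$ with
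\[
\omega'\ge1/K,\qquad\omega'+\|\alpha'\|_1+\|\gamma'\|_1\le K,\qquad\|\beta'\|_1\le\bar\beta .
\]
It contains $\theta$ for large $n$. Write $(1-\sum_i\beta'_iz^i)^{-1}=\sum_{j\ge0}c_j(\beta')z^j$, and define
\begin{gather*}
h(\vartheta,U)=\sum_{j\ge0}c_j(\beta')\Big(\omega'+\sum_{i=1}^p\alpha_i'y_{j+i}+\gamma'^Tx_{j+1}\Big),\\
\tau(U)=\min\{1,(2-\|U\|/K)_+\},\qquad\vz(\vartheta,U)=\tau(U)\nabla_\vartheta\log h(\vartheta,U).
\end{gather*}
Then $\sigma_t^2=h(\theta,U_t)$. We put $\tau_t=\tau(\tilde U_t)$ and $\vJ_n=E[\vz(\theta,U_t)\vz(\theta,U_t)^T]$.

For a function $\psi$ of the shock, let $\dot\psi(w)=w\psi'(w)/2$ be its derivative with respect to $\log w^2$. Let $\varphi_1,\varphi_2,\dots$ enumerate the functions
\[
\frac{\mathbf 1\{\pm w>0\}\cos(x\log w^2)}{1+x^2},\qquad
\frac{\mathbf 1\{\pm w>0\}\sin(x\log w^2)}{1+x^2},\qquad x\in\mathbb Q,
\]
and let $\Psi_N=\{\sum_{j\le N}a_j\varphi_j:\sum_j|a_j|\le N\}$. For $\psi\in\Psi_N$, the functions $\psi,\dot\psi,\ddot\psi$ are bounded by $N$. Define
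\begin{equation}\label{info}
\I=\sup_N\sup_{\psi\in\Psi_N}\{2E\dot\psi(w_t)-\Var\psi(w_t)\},\qquad
\se_k=\Big\{\frac{(\vJ_n^{-1})_{kk}}{n\I}\Big\}^{1/2}.
\end{equation}
A small multiple of $\sin(x\log w^2)$, with $x>0$ small, shows that $\I>0$. If $\I=\infty$, the results of this section hold with $\I$ replaced by any positive number.

Suppose that $w_t$ has an absolutely continuous density $f$ whose score $\psi_f(w)=-\{1+wf'(w)/f(w)\}/2$ is square integrable. Integration by parts shows that the expression maximized in \eqref{info} equals $E\psi_f^2-\Var(\psi-\psi_f)$. The span of the $\varphi_j$ is dense in $L^2(f)$, by uniqueness of Fourier transforms. Thus $\I=E\psi_f^2$ is the Fisher information for the log variance. Apart from the trimming, $\se_k$ is therefore the asymptotic standard error of maximum likelihood with known $f$.

Set
\[
M=n^\kappa,\quad\lambda=Mn^{-1/2},\quad\eta=M^{-2}n^{-1/2},\quad m=\lfloor n/\log n\rfloor,\quad N=\lceil\log\log n\rceil .
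\]
Let $\T_1=\{m+1,\dots,2m\}$ and $\T_2=\{3m+1,\dots,n\}$, and let $[x]_M$ denote $x$ clipped to $[-M,M]$. The p-values are computed in three steps.

\medskip\noindent\emph{Step 1 (pilot estimator).} With $\ell(h,y)=h-2y\log(h+y)$, let $\hat\theta$ minimize
\[
\frac1m\sum_{t\in\T_1}\tau_t\,\ell\big(h(\vartheta,\tilde U_t),\varepsilon_t^2\big)+\lambda\|\gamma'\|_1
\]
over $\vartheta\in\Theta_n$ with $n\beta'\in\mathbb Z^q$. Put $\hat h_t=h(\hat\theta,\tilde U_t)$, $\hat w_t=\varepsilon_t/\hat h_t^{1/2}$ and $\hat\vz_t=\vz(\hat\theta,\tilde U_t)$.

\medskip\noindent\emph{Step 2 (score).} Let $\hat E$ and $\widehat{\Var}$ refer to the distribution of the residuals $\hat w_t$, $t\in\T_1$, with weights proportional to $\tau_t$. Let $\hat\psi$ maximize $2\hat E\dot\psi-\widehat{\Var}\,\psi$ over $\Psi_N$. Put $\hat\mu=\hat E\hat\psi$, $\hat a=\hat E\dot{\hat\psi}$ and $\hat v=\widehat{\Var}\,\hat\psi+4/N$.

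\medskip\noindent\emph{Step 3 (test of $H_0^k$).} Let $j$ run over the $D-1$ coordinates other than $k$, and let $G_{t,j}=0$ for $t\le3m$. For $t\in\T_2$, suppressing the dependence on $k$, define
\begin{equation}\label{weights}
V_t=\Big[\hat z_{t,k}-\frac1D\sum_{j\ne k}\sinh(\eta G_{t-1,j})\hat z_{t,j}\Big]_M,\qquad G_{t,j}=G_{t-1,j}+V_t\hat z_{t,j}.
\end{equation}
With $Q_k=\sum_{t\in\T_2}V_t^2$, the statistic and the p-value are
\begin{gather}
T_n(k)=\frac{1}{\sqrt{\hat vQ_k}}\sum_{t\in\T_2}V_t\Big[\tau_t\{\hat\psi(\hat w_t)-\hat\mu\}+\hat a\hat\gamma_k\hat z_{t,k}\Big],\label{stat}\\
\pi_k=\min\Big[1,\ (\log n)^2\exp\big\{-\tfrac12\min(T_n(k)_+,n^{1/8})^2\big\}\Big].\label{pval}
\end{gather}
If a denominator vanishes we set $\pi_k=1$.

\medskip
Step 1 consists of $O(n^q)$ convex programs, because $\ell$ is convex in $h$ and $h$ is linear in $(\omega',\alpha',\gamma')$. Step 2 is a quadratic program. Step 3 takes $O(nd^2)$ operations for all $k$ together.

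We use three conventions in the proofs. First, dividing $w_t$ by a constant rescales $(\omega,\alpha,\gamma)$, but it does not affect the data, $I_0$, $\I$, the ratios $\gamma_k/\se_k$, or the validity of (B1)--(B5). By the intermediate value theorem we may therefore assume that
\[
\zeta_t=(1-w_t^2)/(1+w_t^2)\quad\text{has mean zero.}
\]
Second, $A\lesssim B$ means $A\le C\{K\log(nd)\}^{C_0}B$ with an absolute exponent $C_0$. Only finitely many exponents occur, and we fix $\delta<\kappa$ so small that every hidden factor is $O(M^{\nu/4})$. All statements are for large $n$ and are uniform in $k$, and ``w.h.p.'' means with probability tending to one. Third, for a possibly random function $F$ of a history, $\EU F$ and $\|F\|_{(a)}$ are computed under the law of $U_t$ with $F$ held fixed.

Lemmas~\ref{lem.dep} and \ref{lem.geo} control the dependence and the geometry of the model. Lemma~\ref{lem.pilot} treats Steps 1 and 2. Lemma~\ref{lem.weights} shows that the weights \eqref{weights} are nearly orthogonal to all nuisance directions and yet retain the full information about $\gamma_k$, which is the source of the sharp constant. Lemma~\ref{lem.tail} gives the tail bounds from which Theorem~\ref{thm.main} follows. Conditions (B1)--(B5) are assumed in all five lemmas.

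\begin{lemma}\label{lem.dep}
Let $l=2\lceil\log^2(nd)\rceil$.
\begin{enumerate}
\item[a)] $P(\|U_t\|>K)\to0$, and w.h.p.\ $\max_{t>m}\|U_t-\tilde U_t\|\le n^{-3}$.
\item[b)] Let $\mathfrak d_t$ be the supremum of $|E\{F(\tilde U_t)\mid\F_{t-l}\}-\EU F|$ over all $1$-Lipschitz $F$ with $|F|\le1$. Then $E\mathfrak d_t\le n^{-5}$ for $t>m$.
\item[c)] Let $\T$ be $\T_1$ or $\T_2$. Consider at most $(nd)^C$ sequences $(F_t)_{t\in\T}$, where $F_t$ is an $\F_{t-l}$-measurable random function, bounded by a nonrandom $B$ and $nB$-Lipschitz. Then w.h.p.\ all of them satisfy $|\sum_{t\in\T}\{F_t(\tilde U_t)-\EU F_t\}|\lesssim B\sqrt n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Iterating \eqref{model} gives
\begin{equation}\label{rep}
\sigma_t^2=\sum_{j\ge0}\Pi_{t,j}(\omega+\gamma^T\vX_{t-1-j}).
\end{equation}
Here $\Pi_{t,j}\ge0$ is an entry of a product of $j$ i.i.d.\ companion matrices. It is a function of $w_{t-1},\dots,w_{t-j}$, and so is independent of $\vX_{t-1-j}$. By (B2), the norm of a product of some fixed length has negative expected logarithm. By (B1), its $s$th moment is then below one for small $s$. After decreasing $s$, we thus have $s<1$, $E|w_t|^{2s}<\infty$ and $E\Pi_{t,j}^s\le Ce^{-cj}$, as in \citet[Lemma 2.3]{BHK}. By Jensen's inequality, (B3) still holds.

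a) Subadditivity of $x^s$ gives $E\|U_t\|^s\le C(1+E\|\vX_t\|_\infty^s)=o(K^s)$. Also $\|U_t-\tilde U_t\|=\rho^{t-1}\|U_1\|$. Both claims follow from Markov's inequality.

b) Form $U_t'$ from $U_t$ by setting to zero the entries dated before $t-l/2$ and, in the remaining entries, deleting the terms of \eqref{rep} whose covariate is dated before $t-l/2$. Then $U_t'$ is a function of $(w_i,\vX_i)_{i\ge t-l/2}$, and
\[
E\|U_t-U_t'\|^s+E\|\tilde U_t-U_t'\|^s\le CK^se^{-cl}.
\]
Every admissible $F$ satisfies $|F(U)-F(U')|\le2\|U-U'\|^s$. The total variation distance between the law of $U'_t$ given $\F_{t-l}$ and its unconditional law has mean at most $\mathfrak m(l/2)$. Hence $E\mathfrak d_t\le2\mathfrak m(l/2)+CK^se^{-cl}\le n^{-5}$.

c) On each residue class of $t$ modulo $l$, the variables $F_t(\tilde U_t)-E\{F_t(\tilde U_t)\mid\F_{t-l}\}$ are martingale differences bounded by $2B$. By Azuma's inequality and a union bound, w.h.p.\ their total is at most $B\sqrt{nl}\log(nd)$ in absolute value for every sequence. The remaining error is at most $nB\sum_t\mathfrak d_t$, which is at most $B$ w.h.p.\ by b).
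\end{proof}

Let $L$ be the shift that removes the first entry of a history, so that $LU_t=U_{t-1}$ and $\|LU\|\le\|U\|/\rho$. By Cauchy's estimate there is a $\rho_1<\rho$ such that, on $\Theta_n$,
\begin{equation}\label{cj}
0\le c_j(\beta')\le C\rho_1^j,\qquad|c_j(\beta')-c_j(\beta)|\le C\rho_1^j\|\beta'-\beta\|_1 .
\end{equation}
Define
\begin{gather*}
R(\vartheta,U)=\big(1,y_1,\dots,y_p,h(\vartheta,LU),\dots,h(\vartheta,L^qU),x_1^T\big)^T,\\
H(\beta',U)=\sum_{j\ge0}c_j(\beta')R(\theta,L^jU).
\end{gather*}
We have $h(\vartheta,U)=\vartheta^TR(\vartheta,U)$. Taking the difference of this recursion at $\vartheta$ and $\theta$ and solving it gives \eqref{exact} below, with $\Delta=\vartheta-\theta$. Differentiating it gives $\nabla h(\vartheta,U)=\sum_jc_j(\beta')R(\vartheta,L^jU)$, and hence \eqref{grad}:
\begin{align}
h(\vartheta,U)-h(\theta,U)&=\Delta^TH(\beta',U),\label{exact}\\
u^T\nabla h(\vartheta,U)&=u^TH(\beta',U)+\sum_{j\ge0}c_j(\beta')\sum_{i=1}^qu_{\beta_i}\Delta^TH(\beta',L^{i+j}U).\label{grad}
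\end{align}
On $\Theta_n\times\{\|U\|\le3K\}$ we have $h\ge1/K$. By \eqref{cj}, on this set $h$ and the entries of $\nabla h$ and $H$ are bounded, and Lipschitz in $U$, with constants $\lesssim1$. Since $\tau$ is Lipschitz and vanishes for $\|U\|\ge2K$, the entries of $\vz$ and $\tau HH^T$ have the same properties on the space of all histories. Put
\[
\chi(U)=\mathbf 1\{\|U\|\le2K\},\qquad\iota_k=\min_{u_k=1}u^T\vJ_nu .
\]

\begin{lemma}\label{lem.geo}
The following hold uniformly in $\vartheta\in\Theta_n$ and $u\in\mathbb R^D$.
\begin{enumerate}
\item[a)] $c\|u\|_*\le\|\tau u^TH(\beta',\cdot)\|_{(2)}\le\|\chi u^TH(\beta',\cdot)\|_{(2+\nu)}\lesssim\|u\|_*$, and $\|u\|_1\lesssim\|u\|_*+\|u_\gamma\|_1$.
\item[b)] $\vJ_n$ is invertible, $\iota_k=1/(\vJ_n^{-1})_{kk}$, and $1\lesssim\iota_k\lesssim1$. If $\|\Delta\|_1\le M^{-2}$ and $u_k=1$, then $\EU[u^T\vz(\vartheta,\cdot)]_M^2\ge(1-o(1))\iota_k$.
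\item[c)] With $g=\log\{h(\theta,\cdot)/h(\vartheta,\cdot)\}$, we have $\EU\{\tau g^2+|\tau g+\Delta^T\vz(\vartheta,\cdot)|\}\lesssim\|\Delta\|_*^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) When $\chi=1$, the entries of $R(\theta,L^jU)$ are $\lesssim\rho^{-j}$. Use this bound for the $\alpha$ and $\beta$ blocks, and use stationarity for the term $u_\omega+u_\gamma^Tx_{j+1}$. Together with \eqref{cj}, this gives
\begin{equation}\label{Rbound}
\|\chi u^TR(\theta,L^j\cdot)\|_{(2+\nu)}+\|\chi u^TH(\beta',L^j\cdot)\|_{(2+\nu)}\lesssim\rho^{-j}\|u\|_* .
\end{equation}
Next, $R_t=H(\beta',U_t)-\sum_i\beta_i'H(\beta',U_{t-i})$. By (B4) and stationarity,
\begin{equation}\label{small}
P\big(|u^TH(\beta',U_t)|\ge c\|u\|_*/2\big)\ge c/(q+1).
\end{equation}
The lower bound follows because $P(\tau(U_t)=1)\to1$. Finally, $|u_\omega|\le|u_\omega+u_\gamma^T\vX_t|+K\|u_\gamma\|_1$ with probability at least $1/2$, which gives the bound on $\|u\|_1$.

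b) Since $\vz(\theta,\cdot)=\tau H(\beta,\cdot)/h(\theta,\cdot)$, part a) gives
\[
\|u\|_*\lesssim\|u^T\vz(\theta,\cdot)\|_{(2)}\le\|u^T\vz(\theta,\cdot)\|_{(2+\nu)}\lesssim\|u\|_* .
\]
The first claims follow, because $\|u\|_*\ge|u_k|$ and $\iota_k\le(\vJ_n)_{kk}\lesssim1$. When $\chi=1$, the double sum in \eqref{grad} is $\lesssim\|u\|_*\|\Delta\|_1$ in absolute value, and $|1/h(\vartheta,\cdot)-1/h(\theta,\cdot)|\lesssim\|\Delta\|_1$. Comparing $H(\beta',\cdot)$ with $H(\beta,\cdot)$ by means of \eqref{cj} and \eqref{Rbound}, we obtain
\[
\|u^T\{\vz(\vartheta,\cdot)-\vz(\theta,\cdot)\}\|_{(2+\nu)}\lesssim\|\Delta\|_1\|u\|_* .
\]
Given $u$ with $u_k=1$, multiply it by a factor in $(0,1]$ so that $u^T\vJ_nu=\iota_k$. This does not increase $[u^T\vz]_M^2$, and it makes $\|u\|_*\lesssim1$. Then $Y=u^T\vz(\vartheta,\cdot)$ satisfies $|\EU Y^2-\iota_k|\lesssim M^{-2}$ and $\EU|Y|^{2+\nu}\lesssim1$. The claim follows from $\EU[Y]_M^2\ge\EU Y^2-M^{-\nu}\EU|Y|^{2+\nu}$.

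c) By \eqref{exact} and Taylor's theorem,
\[
|g|\le K|\Delta^TH|,\qquad|g+\Delta^TH/h(\vartheta,\cdot)|\le K^2(\Delta^TH)^2 .
\]
By \eqref{grad} with $u=\Delta$ and by \eqref{Rbound}, $\|\chi\{\Delta^T\nabla h(\vartheta,\cdot)-\Delta^TH\}\|_{(2)}\lesssim\|\Delta\|_*^2$. Now apply a).
\end{proof}

In the rest of this section $\Delta=\hat\theta-\theta$ and $r_n=M^{-1}n^{-1/4}$, so that $r_n\le M^{-3}$. With $\hat\psi$ held fixed and $w$ an independent shock, let $\mu=E\hat\psi(w)$, $a=E\dot{\hat\psi}(w)$ and $v=\Var\hat\psi(w)$.

\begin{lemma}\label{lem.pilot}
There is an event $\mathcal A_n\in\F_{2m}$ with $P(\mathcal A_n)\to1$ on which
\begin{gather*}
\|\Delta\|_*\lesssim r_n,\qquad\|\Delta\|_1\lesssim M^{-3},\qquad|\hat\mu-\mu|+|\hat a-a|+|\hat v-v-4/N|\lesssim r_n,\\
a\ge\I/3,\qquad a^2/\hat v\ge\I-o(1).
\end{gather*}
\end{lemma}

\begin{proof}
The inequalities involve only $\F_{2m}$-measurable quantities, so it suffices to prove them w.h.p. Sums run over $\T_1$. Put $H_t=H(\hat\beta,\tilde U_t)$ and $\zeta'_t=w_t^2/(1+w_t^2)^2$.

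When $\tau_t>0$, Lemma~\ref{lem.dep}a) and \eqref{exact} give $\hat h_t-\sigma_t^2=\Delta^TH_t+O(n^{-2})$. We have $|\partial_h\ell|\le1$ and $\partial_h\ell(\sigma_t^2,\varepsilon_t^2)=\zeta_t$. For such $t$, and $h$ between $\sigma_t^2$ and $\hat h_t$,
\[
\partial_h^2\ell(h,\varepsilon_t^2)=2\varepsilon_t^2/(h+\varepsilon_t^2)^2\gtrsim\zeta_t' .
\]
Rounding $\beta$ down to the grid changes $h(\theta,\tilde U_t)$ by $\lesssim1/n$. Comparing the criterion at this rounded parameter with its value at $\hat\theta$ gives, for some $1\lesssim c_n\le1$,
\begin{equation}\label{basic}
\frac{c_n}m\sum\tau_t\zeta_t'(\Delta^TH_t)^2\le\Big|\frac1m\sum\tau_t\zeta_t\Delta^TH_t\Big|+\lambda(\|\gamma\|_1-\|\hat\gamma\|_1)+\lambda^2 .
\end{equation}
Apply Azuma's inequality and Lemma~\ref{lem.dep}c) at each grid value of $\beta'$, and take a union bound. W.h.p., all entries of
\begin{equation}\label{three}
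\frac1m\sum\tau_t\zeta_tH_t,\qquad\frac1m\sum\tau_t(\zeta_t'-E\zeta_t')H_tH_t^T,\qquad\frac1m\sum\tau_tH_tH_t^T-\EU(\tau HH^T)
\end{equation}
are $\lesssim n^{-1/2}$ in absolute value, where $H=H(\hat\beta,\cdot)$. Since $\|\Delta\|_1\lesssim1$ on $\Theta_n$, their contribution to \eqref{basic} is $\lesssim n^{-1/2}\|\Delta\|_1$. By Lemma~\ref{lem.geo}a), this is at most $(\lambda/2)(\|\Delta\|_*+\|\Delta_\gamma\|_1)$. Moreover,
\[
\|\gamma\|_1-\|\hat\gamma\|_1\le2\sqrt{d_0}\|\Delta\|_*-\|\Delta_\gamma\|_1,\qquad\lambda\sqrt{d_0\vee1}\le r_n .
\]
Using the lower bound in Lemma~\ref{lem.geo}a), we get for some $c_n'\gtrsim1$ that
\[
c_n'\|\Delta\|_*^2+\tfrac\lambda2\|\Delta_\gamma\|_1\le3r_n\|\Delta\|_*+r_n^2 .
\]
Hence $\|\Delta\|_*\lesssim r_n$ and $\|\Delta\|_1\lesssim r_n+r_n^2/\lambda\lesssim M^{-3}$.

By \eqref{three} again, $m^{-1}\sum\tau_t(\Delta^TH_t)^2\lesssim r_n^2+n^{-1/2}M^{-6}\lesssim r_n^2$. Therefore
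\[
m^{-1}\sum\tau_t|\log\hat w_t^2-\log w_t^2|\lesssim r_n .
\]
The variables $\hat w_t$ and $w_t$ have the same sign, and $\sum\tau_t\ge m/2$ w.h.p.\ by Lemma~\ref{lem.dep}. Let $\varphi$ be any of $\varphi_i$, $\dot\varphi_i$, $\varphi_i\varphi_j$ with $i,j\le N$. It is bounded by $1$ and is $2$-Lipschitz in $\log w^2$. Azuma's inequality for $\sum\tau_t\{\varphi(w_t)-E\varphi(w_t)\}$ now shows that w.h.p.\ $|\hat E\varphi-E\varphi(w_t)|\lesssim r_n$ for all these $\varphi$.

Consequently $\hat E\psi$, $\hat E\dot\psi$ and $\widehat{\Var}\,\psi$ have errors $\lesssim r_n$, uniformly over $\Psi_N$. This proves the third bound. By \eqref{info} and the choice of $\hat\psi$, it also gives $2a-\hat v\ge\I-o(1)$. The last two claims follow from $\hat v>0$ and $a^2/\hat v\ge2a-\hat v$.
\end{proof}

\begin{lemma}\label{lem.weights}
Let $A_k=\sum_{t\in\T_2}V_t\hat z_{t,k}$.
\begin{enumerate}
\item[a)] For every sample, $\max_{j\ne k}|G_{n,j}|\lesssim M^2\sqrt n$ and $Q_k-A_k\lesssim n/M^2$.
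\item[b)] W.h.p., $Q_k\ge(1-o(1))n\iota_k$ for all $k\in I_d$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) Let $\bar z\lesssim1$ bound the entries of $\vz$. Let $u_t$ have $k$th coordinate $1$ and other coordinates $-D^{-1}\sinh(\eta G_{t,j})$. Then $V_t=[u_{t-1}^T\hat\vz_t]_M$, so that $V_tu_{t-1}^T\hat\vz_t\ge V_t^2$. Define
\[
\mathcal P_t=\frac1D\sum_{j\ne k}\cosh(\eta G_{t,j}),\qquad\epsilon_0=(\eta M\bar z)^2=\frac{\bar z^2}{nM^2}\le\frac1n .
\]
For $|y|\le1$ we have $\cosh(x+y)\le(1+y^2)\cosh x+y\sinh x$. It follows that
\begin{equation}\label{pot}
\begin{aligned}
\mathcal P_t&\le(1+\epsilon_0)\mathcal P_{t-1}+\eta V_t(\hat z_{t,k}-u_{t-1}^T\hat\vz_t)\\
&\le(1+\epsilon_0)\mathcal P_{t-1}+\eta(V_t\hat z_{t,k}-V_t^2).
\end{aligned}
\end{equation}
The last term is at most $\eta\bar z^2$, and $\mathcal P_{3m}\le1$. Hence $\mathcal P_t\le e(1+\eta n\bar z^2)\lesssim\eta n$ for all $t$, and $|G_{n,j}|\le\eta^{-1}\log(2D\mathcal P_n)\lesssim M^2\sqrt n$. Summing \eqref{pot} and using $\mathcal P_n\ge\mathcal P_{3m}$ gives
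\[
\eta(Q_k-A_k)\le n\epsilon_0\max_t\mathcal P_t\lesssim\eta n/M^2 .
\]

b) The bound on $\mathcal P_t$ gives $\|u_t\|_1\lesssim\eta n$. It also shows that $u_t$ moves slowly:
\[
\|u_t-u_{t-1}\|_1\le\eta M\bar z(\mathcal P_t+\mathcal P_{t-1})\lesssim\eta^2nM=M^{-3}.
\]
Put $F_t(U)=[u_{t-l}^T\vz(\hat\theta,U)]_M^2$. Since $l\lesssim1$, we have $|V_t^2-F_t(\tilde U_t)|\lesssim M^{-2}$. The function $F_t$ is $\F_{t-l}$-measurable, because $t-l\ge2m$. It is bounded by $M^2$ and is $nM^2$-Lipschitz. By Lemma~\ref{lem.dep}c), w.h.p.\ for all $k$,
\[
\Big|Q_k-\sum_{t\in\T_2}\EU F_t\Big|\lesssim M^2\sqrt n+n/M^2\lesssim n/M^2 .
\]
On $\mathcal A_n$, Lemma~\ref{lem.geo}b) gives $\EU F_t\ge(1-o(1))\iota_k$. Since $|\T_2|\sim n$ and $\iota_k\gtrsim1$, the claim follows.
\end{proof}

\begin{lemma}\label{lem.tail}
There are events $\mathcal E_n$ with $P(\mathcal E_n)\to1$ and numbers $\epsilon_n\to0$ such that the following hold for $1\le x\le n^{1/8}$.
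\begin{enumerate}
\item[a)] For $k\notin I_0$, $P(\mathcal E_n,\,T_n(k)\ge x)\le(\log n)^2e^{-x^2/2}$. Consequently $P(\mathcal E_n,\,\pi_k\le\xi)\le\xi$ for all $\xi\in(0,1)$.
\item[b)] For $k\in I_0$, $P\big(\mathcal E_n,\,T_n(k)\le(1-\epsilon_n)\gamma_k/\se_k-x\big)\le(\log n)^2e^{-x^2/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Sums run over $\T_2$. The variable $g_t=\log(\sigma_t^2/\hat h_t)$ is $\F_{t-1}$-measurable, and $\hat w_t=w_te^{g_t/2}$. By (B1), the mean $\mu_t$ and the variance $v_t$ of $\hat\psi(\hat w_t)$ given $\F_{t-1}$ satisfy
\[
|\mu_t-\mu-ag_t|\le Ng_t^2,\qquad v_t\le v+4N^2|g_t| .
\]
Let $\hat\phi$ be $\hat\theta$ with its $\beta$ block set to zero. Since $h$ is linear in the other blocks, $\hat\phi^T\hat\vz_t=\tau_t$. The sum in \eqref{stat} therefore equals
\begin{equation}\label{decomp}
\mathcal M_k+b_kA_k+\sum_{j\ne k}b_jG_{n,j}+\sum_tV_t\varrho_t,
\end{equation}
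where
\begin{gather*}
\mathcal M_k=\sum_tV_t\tau_t\{\hat\psi(\hat w_t)-\mu_t\},\qquad\vb=(\mu-\hat\mu)\hat\phi-a\Delta+\hat a\hat\gamma_k\ve_k,\\
|\varrho_t|\le N\{\tau_tg_t^2+|\tau_tg_t+\Delta^T\hat\vz_t|\}.
\end{gather*}

Let $F$ be the integrand of Lemma~\ref{lem.geo}c) at $\vartheta=\hat\theta$. It is $\F_{2m}$-measurable, and it is bounded and Lipschitz with constants $\lesssim1$. Lemmas~\ref{lem.dep}b) and \ref{lem.geo}c) give $E\{\mathbf 1_{\mathcal A_n}F(\tilde U_t)\}\lesssim r_n^2$. On the event of Lemma~\ref{lem.dep}a), $|\varrho_t|\le NF(\tilde U_t)+1/n$. By Markov's inequality, with a factor $\log n$ absorbed in $\lesssim$, we have w.h.p.\ $\sum_t|\varrho_t|\lesssim nr_n^2$. Let $\mathcal E_n$ be the intersection of this event with those of Lemmas~\ref{lem.dep}a), \ref{lem.pilot} and \ref{lem.weights}b).

On $\mathcal E_n$ we have $\sum_{j\ne k}|b_j|\lesssim M^{-3}$ and
\[
|b_k-a\gamma_k|=|\mu-\hat\mu+\hat a-a|\,\hat\gamma_k\lesssim r_n\gamma_k+r_n^2 .
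\]
Also $|V_t|\le M$, $|A_k|\lesssim nM$ and $nMr_n^2=\sqrt n/M$. By Lemma~\ref{lem.weights}a), \eqref{decomp} thus equals $\mathcal M_k+(1+o(1))a\gamma_kA_k$, up to an error $\lesssim\sqrt n/M$. Put $S_k=\sqrt{\hat vQ_k}$. Lemmas~\ref{lem.pilot} and \ref{lem.weights} give
\[
S_k\gtrsim\sqrt n,\qquad aA_k/S_k\ge(1-o(1))\sqrt{n\I\iota_k}=(1-o(1))/\se_k .
\]
Hence the event bounded in a) implies $\mathcal M_k\ge(x-1/\log n)S_k$. For a suitable $\epsilon_n$, the event in b) implies the same inequality for $-\mathcal M_k$. The two cases are identical, and we treat the first.

The martingale $\mathcal M_k$ has increments bounded by $2MN$ and predictable variation $W_k=\sum_tV_t^2\tau_t^2v_t$. The inequality $e^z\le1+z+z^2e^{|z|}/2$ gives, for each fixed $y>0$,
\begin{equation}\label{super}
E\exp\{y\mathcal M_k-\tfrac12y^2e^{2MNy}W_k\}\le1 .
\end{equation}
On $\mathcal E_n$ we have $|g_t|\lesssim M^{-3}$ whenever $\tau_t>0$, so $W_k\le(\hat v-2/N)Q_k$. Since $\hat v\le N^3$, it follows that $e^{2MNy}W_k\le(1-N^{-4})S_k^2$ for $y\le n^{-1/4}$. Moreover $n^{3/8}\le S_k\le n$ on $\mathcal E_n$, so $x/S_k\in[1/n,n^{-1/4}]$. The grid
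\[
\{n^{-1/4}e^{-i/\sqrt{\log n}}:0\le i\le(\log n)^{3/2}\}
\]
has fewer than $(\log n)^2$ points and contains a $y$ with $1-(\log n)^{-1/2}\le yS_k/x\le1$. If $\mathcal M_k\ge(x-1/\log n)S_k$, the exponent in \eqref{super} at this $y$ is at least
\[
x^2\Big\{\big(1-(\log n)^{-1/2}\big)\big(1-(\log n)^{-1}\big)-\tfrac12(1-N^{-4})\Big\}\ge x^2/2 .
\]
Markov's inequality and a union bound over the grid give the tail bounds.

Finally, $\pi_k\le\xi<1$ means $\min(T_n(k),n^{1/8})\ge x$, where $x\ge1$ solves $(\log n)^2e^{-x^2/2}=\xi$. This is impossible if $x>n^{1/8}$, and otherwise the tail bound applies.
\end{proof}

\begin{theorem}\label{thm.main}
Assume (B1)--(B5), and use the p-values \eqref{pval}.
\begin{enumerate}
\item[a)] The FDR of the BY rule and the familywise error rate of the Bonferroni rule are at most $\alpha_n+o(1)$.
\item[b)] Let $\alpha_n\ge\exp(-n^{1/8})$. For the BY rule, assume $(d_0\vee1)\alpha_n\to0$ and put $\xi_n=(d_0\vee1)\alpha_n/(d\mathfrak h_d)$. For the Bonferroni rule, assume $\alpha_n\to0$ and put $\xi_n=\alpha_n/d$. If, for a fixed $\epsilon>0$ and all $k\in I_0$,
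\begin{equation}\label{signal}
\gamma_k\ge(1+\epsilon)\Big\{\sqrt{2\log(1/\xi_n)}+\sqrt{2\log d_0}+5\sqrt{\log\log n}\Big\}\se_k,
\end{equation}
then $P(\hat I=I_0)\to1$.
\item[c)] Suppose that $\log d/\log\log n\to\infty$ and that, for a fixed $\epsilon>0$ and all $k\in I_0$,
\begin{equation}\label{sharp}
\gamma_k\ge(1+\epsilon)\big(\sqrt{2\log d}+\sqrt{2\log d_0}\big)\se_k .
\end{equation}
Then the Bonferroni rule at level $1/\log n$ is consistent, and so is the BY rule at level $1/\{(d_0\vee1)\log n\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
a) Replace all p-values by $1$ outside $\mathcal E_n$. This changes $\hat I$ with probability $o(1)$. By Lemma~\ref{lem.tail}a), the modified null p-values satisfy $P(\pi_k\le\xi)\le\xi$. For such p-values, under arbitrary dependence, the BY rule has FDR at most $\alpha_n$ \citep[Theorem 1.3]{BY}. The Bonferroni claim is a union bound.

b) Whenever a false selection occurs, the proportion of false selections is at least $1/(d_0+1)$. Applying the FDR bound to the modified p-values gives, for the BY rule,
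\[
P(\hat I\not\subseteq I_0)\le(d_0+1)\alpha_n+P(\mathcal E_n^c)\to0 .
\]
For the Bonferroni rule the same limit follows from a). It remains to exclude omissions when $d_0\ge1$. Let
\[
x_1=\{2\log(1/\xi_n)+4\log\log n\}^{1/2},\qquad x_2=\{2\log d_0+6\log\log n\}^{1/2}.
\]
Both lie in $[1,n^{1/8}]$. Since $2+\sqrt6<5$, \eqref{signal} gives $(1-\epsilon_n)\gamma_k/\se_k\ge x_1+x_2$. By Lemma~\ref{lem.tail}b),
\[
P\Big(\min_{k\in I_0}T_n(k)<x_1\Big)\le d_0(\log n)^2e^{-x_2^2/2}+P(\mathcal E_n^c)=\frac1{\log n}+o(1).
\]
Thus w.h.p.\ the $d_0$ relevant p-values are all at most $\xi_n$, and the rule then selects all of them.

c) For both levels, $\log(1/\xi_n)\sim\log d$. Hence \eqref{sharp} implies \eqref{signal} with $\epsilon/2$ in place of $\epsilon$.
\end{proof}

The Bonferroni rule in c) does not use the value of $d_0$. The restriction on $d_0$ in (B5) is mild: when the $\se_k$ are of order $n^{-1/2}$, \eqref{sharp} and $\|\gamma\|_1\le C$ already force $d_0=o(\sqrt n)$.

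For i.i.d.\ shocks of unit variance, the covariance matrix of the Gaussian QMLE contains the factor $Ew_t^4-1$ where \eqref{info} has $1/\I$. For the Student $t_5$ and $t_7$ laws considered by \citet{ZS}, the first factor equals $8$ and $4$, and the second equals $16/5$ and $20/7$. The variance is thus divided by $2.5$ and $1.4$. With four or fewer degrees of freedom the first factor is infinite, and Theorem~\ref{thm.main} still applies.

\section{Optimality of the Signal Threshold}\label{sec.sharp}

We now show that the constant in \eqref{sharp} cannot be lowered. Let $\bar\sigma_t^2=\omega\sum_j\Pi_{t,j}$ and $\bar\varepsilon_t=\bar\sigma_tw_t$ denote the process without covariates. We assume that it is identifiable, in the sense that
\begin{equation}\label{ident}
1,\ \bar\varepsilon_{t-1}^2,\dots,\bar\varepsilon_{t-p}^2,\ \bar\sigma_{t-1}^2,\dots,\bar\sigma_{t-q}^2\quad\text{are linearly independent.}
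\end{equation}
We consider the following scenario.

\begin{description}
\item[(B6)] $X_{k,t}=Y_{0,t}+Y_{k,t}$, where all the $Y$'s take values in $[0,1]$ and are independent of each other and of $(w_t)$. The $Y_{0,t}$ have one fixed law, possibly degenerate. The $Y_{k,t}$, $k\ge1$, have another, with mean $\mu_Y$ and variance $\varsigma^2>0$.
\item[(B7)] The shocks have a positive, three times continuously differentiable density $f$. With
\[
\Lambda(y,w)=\log\{(1+y)^{-1/2}f(w(1+y)^{-1/2})\},
\]
the variables $\sup_{|y|\le1/2}|\partial_y^i\Lambda(y,w_t)|$, $i=1,2,3$, have finite fourth moments.
\end{description}

Condition (B6) allows any common correlation in $[0,1)$ between the covariates. Condition (B7) holds for the normal law and for every Student law. It gives $\partial_y\Lambda(0,\cdot)=\psi_f$ and, by integration by parts in $\log w^2$, $E\psi_f(w_t)=0$ and $E\partial_y^2\Lambda(0,w_t)=-\I$. Write $c_j=c_j(\beta)$, and define
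\[
\J=\varsigma^2E(\bar\sigma_t^{-4})\sum_{j\ge0}c_j^2,\qquad
\gamma_n^*=\frac{\sqrt{2\log d}+\sqrt{2\log d_0}}{\sqrt{n\I\J}} .
\]
Let $\Gamma(g)$ be the set of $\gamma\ge0$ with $\|\gamma\|_1\le1/\log n$ that have exactly $d_0$ nonzero entries, each at least $g$.

\begin{theorem}\label{thm.sharp}
Assume (B1), (B2), (B5) with $K=\log n$, (B6), (B7) and \eqref{ident}. Let $1\le d_0\le d/2$ and $\log d/\log\log n\to\infty$, and fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item[a)] The rules of Theorem~\ref{thm.main}c) satisfy $\inf_{\gamma\in\Gamma((1+\epsilon)\gamma_n^*)}P_\gamma(\hat I=I_0)\to1$.
\item[b)] $\sup_{\tilde I}\inf_{\gamma\in\Gamma((1-\epsilon)\gamma_n^*)}P_\gamma(\tilde I=I_0)\to0$. The supremum is over all selection rules, including those that know $\omega,\alpha,\beta,f$ and $d_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{rep}, uniformly over $\|\gamma\|_1\le1/\log n$,
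\begin{equation}\label{close}
\bar\sigma_t^2\le\sigma_t^2\le(1+C/\log n)\bar\sigma_t^2 .
\end{equation}

a) Take any sequence of $\gamma$'s in the class. Condition (B3) is immediate, and (B4) follows from Proposition~\ref{prop.B4} in the Appendix. By Theorem~\ref{thm.main}c), it suffices to prove that $\min_k\iota_k\ge\J-o(1)$.

Let $u$, with $u_k=1$, attain $\iota_k$. We have $\iota_k\le(\vJ_n)_{kk}=O(1)$. Since $\sigma_t^2$ is tight, \eqref{small} gives $\|u\|_*=O(1)$. Fix $C_1$, and let $\mathcal B$ be the event that $\sum_{j\ge0}\rho^j(\bar\varepsilon_{t-j}^2+\bar\sigma_{t-j}^2)\le C_1$. On $\mathcal B$ we have $\tau(U_t)=1$ for large $n$. By \eqref{close}, uniformly on $\mathcal B$,
\[
u^TH(\beta,U_t)=\mathcal N+\sum_{i\in I_d}u_i\sum_{j\ge0}c_j(Y_{i,t-1-j}-\mu_Y)+o(1),
\]
where $\mathcal N$ depends only on the shocks and on $(Y_{0,t})$. The double sum is centered, is independent of $(\mathcal N,\mathbf 1_{\mathcal B},\bar\sigma_t)$, and has variance at least $\varsigma^2\sum_jc_j^2$. Hence
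\[
\iota_k\ge\varsigma^2E(\mathbf 1_{\mathcal B}\bar\sigma_t^{-4})\sum_jc_j^2-o(1).
\]
Letting $C_1\to\infty$ proves the claim.

b) Put $g=(1-\epsilon)\gamma_n^*$. Draw $S$ uniformly among the subsets of $I_d$ of size $d_0$, and let $\gamma_k=g\mathbf 1\{k\in S\}$. By (B5) this vector belongs to $\Gamma(g)$. Reveal to the rule all the $Y$'s and $(w_t)_{t\le0}$, whose law does not depend on $S$. The likelihood is then proportional to
\[
\mathcal L(S)=\prod_{t=1}^n\sigma_t(S)^{-1}f\{\varepsilon_t/\sigma_t(S)\},
\]
where the presample values come from \eqref{rep} and the later ones from \eqref{model} with the observed returns. The average probability of recovery is largest for a rule that maximizes $\mathcal L$. By symmetry we may fix the true set $S$. It suffices to show that w.h.p.\ $\mathcal L(S')>\mathcal L(S)$ for some $S'=(S\setminus\{j\})\cup\{k\}$ with $j\in S$ and $k\notin S$. All remainders below are uniform in $j$ and $k$.

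Let $\bar Y_{k,t}=\sum_{i=0}^{t-1}c_{t-1-i}(Y_{k,i}-\mu_Y)$. For $t\le0$, \eqref{rep} gives $|\sigma_t^2(S')-\sigma_t^2|\le g\sigma_t^2/\omega$. Insert this in the definition of $h$, and use \eqref{cj} and $\|U_1\|=O_P(1)$. Uniformly in $t\ge1$,
\[
y_t:=\frac{\sigma_t^2(S')}{\sigma_t^2}-1=\frac{g(\bar Y_{k,t}-\bar Y_{j,t})}{\sigma_t^2}+g\rho^tO_P(1).
\]
The $\bar Y_{k,t}$ are bounded. By (B7),
\[
\log\frac{\mathcal L(S')}{\mathcal L(S)}=\sum_ty_t\psi_f(w_t)+\frac12\sum_ty_t^2\partial_y^2\Lambda(0,w_t)+O_P(ng^3).
\]
Here $ng^3\to0$, and the terms $g\rho^tO_P(1)$ contribute $o_P(1)$.

For martingale differences $\xi_t$ in $\ell_r$, $r\ge2$, one has $E\|\sum\xi_t\|_r^2\le(r-1)\sum E\|\xi_t\|_r^2$ \citep[Section 2]{Pinelis}. Take $r$ of order $\log d$. It follows that the maximum of $d^2$ sums, each of a centered square integrable function of $w_t$ times predictable weights bounded by $B$, is $O_P(B\sqrt{n\log d})$. With \eqref{close}, this allows us to replace $\partial_y^2\Lambda(0,w_t)$ by $-\I$ and $\sigma_t^2$ by $\bar\sigma_t^2$, at a cost $o_P(\log d)$. The bounded differences inequality given the shocks, together with the ergodic theorem, yields
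\[
\sum_t(\bar Y_{k,t}-\bar Y_{j,t})^2\bar\sigma_t^{-4}=2n\J(1+o_P(1)).
\]
Put $b=g\sqrt{n\I\J}$ and $z_t=\psi_f(w_t)/\bar\sigma_t^2$. We have shown that
\begin{equation}\label{LR}
\log\frac{\mathcal L(S')}{\mathcal L(S)}=b(Z_k-Z_j)-b^2+o_P(\log d),\qquad Z_k=\frac{\sum_tz_t\bar Y_{k,t}}{\sqrt{n\I\J}} .
\end{equation}

Given the shocks, the $Z_k$ are i.i.d. Indeed,
\[
Z_k=\sum_{i=0}^{n-1}\lambda_i(Y_{k,i}-\mu_Y),\qquad\lambda_i=(n\I\J)^{-1/2}\sum_{t=i+1}^nc_{t-1-i}z_t .
\]
The sequence $z_t$ is stationary, ergodic and uncorrelated, with variance $\I E\bar\sigma_t^{-4}$ and a finite fourth moment. The ergodic theorem for $(\sum_{j\ge0}c_jz_{i+1+j})^2$ gives $\varsigma^2\sum_i\lambda_i^2\to1$ in probability, the truncation at $t=n$ being negligible by \eqref{cj}. Also $\max_i|\lambda_i|=O_P(n^{-1/4})$.

We use Kolmogorov's lower exponential bound \citep[Theorem 5.2.2]{Stout}. It states that a sum of independent centered variables with total variance one, each bounded by $B$, exceeds $x$ with probability at least $e^{-(1+o(1))x^2/2}$ when $x\to\infty$ and $xB\to0$. Apply it to $\pm Z_k$ given the shocks. Since $d-d_0\ge d/2$ and $\sqrt{\log d}=o(n^{1/4})$, conditional independence gives
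\[
\max_{k\notin S}Z_k\ge\sqrt{2\log d}-o_P(\sqrt{\log d}),\qquad
\max_{j\in S}(-Z_j)\ge\sqrt{2\log d_0}-o_P(\sqrt{\log d}).
\]
Along subsequences where $d_0$ is bounded, the second bound follows instead from $Z_j=O_P(1)$. Since $\sqrt{2\log d}+\sqrt{2\log d_0}=b/(1-\epsilon)$, the maximum of \eqref{LR} over $j$ and $k$ is at least $\epsilon b^2/(1-\epsilon)-o_P(\log d)$. This is positive w.h.p.
\end{proof}

\section{Conclusion}\label{sec.conc}

Selection by multiple testing remains consistent in GARCH-X models with far more candidate covariates than observations, and with shocks that have only a fractional moment. A signal just above $\sqrt{2\log d}+\sqrt{2\log d_0}$ efficient standard errors is sufficient. In the scenario of Section~\ref{sec.sharp} this threshold is also necessary, so to first order nothing is lost by not knowing the GARCH coefficients or the shock density.

The high-dimensional results require i.i.d.\ shocks, and their extension to martingale difference shocks is open. For general dependence among the covariates we have proved only that \eqref{sharp} is sufficient. The p-values \eqref{pval} are conservative and their tuning was chosen for the asymptotic analysis; we have not studied their finite-sample performance.

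\appendix
\section{Assumptions}

The following result reduces (B4) to a condition on the covariates alone. It requires that a fixed share of the variability of each linear combination be unpredictable from the past.

\begin{proposition}\label{prop.B4}
Assume (B1), (B2) and \eqref{ident}. Let $(\vX_t)$ be strictly stationary and independent of $(w_t)$, with $\max_kEX_{k,t}^2\le C$. Suppose that, for all $x\in\mathbb R^d$,
\begin{equation}\label{fresh}
\|x\|_2+\|x^T(\vX_t-E\vX_t)\|_{(2+\nu)}\le C\big\|x^T\{\vX_t-E(\vX_t\mid\vX_{t-1},\vX_{t-2},\dots)\}\big\|_{(2)} .
\end{equation}
Then (B4) holds.
\end{proposition}

\begin{proof}
Otherwise there is a sequence of such models, and of vectors with $\|u\|_*=1$, along which $u^TR_t\to0$ in probability. Given the shocks and $(\vX_i)_{i\le t-2}$, only the block $\vX_{t-1}$ of $R_t$ is random. Let $\vX'$ be a conditionally independent copy of this block. Then $u_\gamma^T(\vX_{t-1}-\vX')\to0$ in probability. This variable is bounded in $L^{2+\nu}$, so it also tends to zero in $L^2$. Hence the left side of \eqref{fresh} tends to zero at $x=u_\gamma$.

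Put $u_0=u_\omega+u_\gamma^TE\vX_t$. It follows that $|u_0|+\|(u_\alpha,u_\beta)\|_2\to1$ and that
\[
W=u_0+\sum_iu_{\alpha_i}\varepsilon_{t-i}^2+\sum_ju_{\beta_j}\sigma_{t-j}^2\to0\quad\text{in probability.}
\]
Let $E_w$ denote expectation given the shocks. By \eqref{rep} and Minkowski's inequality,
\[
(E_wW^2)^{1/2}\le C\Big(1+\sum_i\bar\varepsilon_{t-i}^2+\sum_j\bar\sigma_{t-j}^2\Big)=O_P(1).
\]
For every $x>0$ we have $|E_wW|\le x+\{E_wW^2\,P_w(|W|>x)\}^{1/2}$, so $E_wW\to0$ in probability. On the other hand, \eqref{rep} gives
\[
E_wW=u_0+\Big(1+\frac{\gamma^TE\vX_t}{\omega}\Big)\Big(\sum_iu_{\alpha_i}\bar\varepsilon_{t-i}^2+\sum_ju_{\beta_j}\bar\sigma_{t-j}^2\Big),
\]
and the first factor in parentheses lies in $[1,C]$. Passing to a convergent subsequence of the coefficients contradicts \eqref{ident}.
\end{proof}

By Rosenthal's inequality, \eqref{fresh} holds under (B6). It also holds for mutually independent series with bounded moments of order $2+\nu$ and one-step prediction variances bounded away from zero. Examples are the exponentials of independent Gaussian AR(1) processes with standard normal innovations and coefficients bounded away from $\pm1$, the type of covariate simulated by \citet{ZS}. For these, (B3) and the bound on $K$ in (B5) can be met whenever $d$ grows polynomially in $n$, since all moments are finite and the mixing coefficients of independent processes are subadditive.

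\end{document}
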